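# Alpha-Beta HMM in Switching Environments: Exact Error Asymptotics and the Gap to the Optimal Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The αβ-HMM tracks a hidden state using only an exit probability $\alpha$ and a step size $\beta$. Its known error guarantee is an upper bound for a state that never changes. We determine its error probability when the state follows an arbitrary irreducible Markov chain with transition probabilities of order $\varepsilon$, allowing unbounded and mismatched log-likelihood ratios. For a tuned filter the expansion is exact up to $o(\varepsilon)$. The same theorem gives the second-order term in the Khasminskii–Zeitouni formula for the optimal filter. With correct likelihoods, the tuned αβ-HMM loses an explicit multiple of $\varepsilon$, whereas its linearization loses at least a positive multiple of $\varepsilon\log(1/\varepsilon)$ under every tuning. We also obtain the optimal $\alpha$ for each $\beta$.

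## I. Introduction

A filter that tracks a changing state makes two kinds of error. It lags after each change, and it is occasionally misled by noise between changes. The αβ-HMM of Sui, Pu, Shao, Leng and Vlaski [1] balances the two by using an equal-exit transition matrix and raising the likelihood to a power $\beta$. In online learning, the same recursion is known as fixed share [2].

The main guarantee of [1], its Theorem 3, assumes a constant state and bounded log-likelihood ratios. It states that the error vanishes as $\alpha\to0$ when $\beta=O(\alpha)$. For fixed $\beta$, including the HMM choice $\beta=1$, its bound grows at least as fast as $1/(\alpha\log(1/\alpha))$. Two central findings of [1] rest mainly on experiments: the filter competes with the oracle HMM, and linearizing it costs more than the equal-exit approximation does. We replace the bound by an asymptotic equality in a switching environment and use it to prove both findings for slow switching.

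The closest earlier work concerns optimal filtering of slow chains. For a transition matrix $I+\varepsilon Q$ with invariant law $\pi$ and observation densities $f_m$, Khasminskii and Zeitouni [3] proved that the minimal error probability is

$$
p^\star=(1+o(1))\,\varepsilon\log\frac1\varepsilon\sum_{m\ne n}\frac{\pi_mq_{mn}}{D_{\rm KL}(f_n\|f_m)}. \tag{1}
$$

Simplified filters attain this leading term [3], [4], and Golubev [5] proved the mean-square analogue. Exact formulas exist for two states in continuous time and white noise [6]. Asymptotically optimal filtering is also the subject of [7], whose text we could not consult. Recent work bounds the two-state Gaussian risk up to constant factors [8] and compares sliding windows with (1) [9]. We know of no second-order formula for a general finite chain. One is needed here, because the cost of equal exits lies inside the remainder of (1).

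A second line concerns adaptive social learning [10], whose single-agent form is the linearized αβ-HMM. Khammassi, Bordignon, Matta and Sayed [11] showed that it attains the order $\varepsilon\log(1/\varepsilon)$. We show that the single-agent recursion never attains the constant in (1).

A third line supplies our tools. The tail of an affine recursion is given by the Kesten–Goldie theorem [12], [13], and asymptotic independence of such recursions is studied in [14]. Our delay calculation follows nonlinear renewal theory [15]. Its constant $\mathbb E\log W$ appears, for $\beta=1$, in the analysis of Shiryaev–Roberts detection [16]. The shift argument behind Theorem 3 is adapted from Dieker and Yakir [17].

Our contributions are the following.

- We expand the tracking error for every fixed $\beta$ and a general prediction matrix, with explicit constants (Theorem 1).
- We sharpen (1) to an $o(\varepsilon)$ remainder and compute the exact cost of equal exits and tempering (Theorems 2 and 3).
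- We prove that linearization loses at first order (Theorem 4), and we derive the optimal exit probability (Corollary 1).

## II. Problem Setup

### A. Notation

States are labelled $0,\dots,M-1$, with $M\ge2$. An unmarked sum runs over ordered pairs $m\ne n$, and a term with a factor $q_{mn}=0$ is zero. For a vector, $|\cdot|$ is the $L_1$-norm. Positive constants $c,C$ may change between lines and do not depend on $\alpha$, $\varepsilon$, time or the initial belief.

### B. Problem Formulation and Assumptions

The state $\theta_t$ is a stationary Markov chain with transition matrix $I+\varepsilon Q$. Here $Q=[q_{mn}]$ is an irreducible generator with invariant law $\pi$. Given the states, the observations $\xi_t$ are independent with densities $f_{\theta_t}$. Under $\mathbb P_m$ they are i.i.d. with density $f_m$.

With likelihood models $L_n$, we study the filter

$$
\mu_t(n)\propto L_n^\beta(\xi_t)\sum_m\mu_{t-1}(m)A_{mn},\qquad A=I+\alpha G. \tag{2}
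$$

The generator $G=[g_{mn}]$ is fixed and has $g_{mn}>0$ whenever $q_{mn}>0$. The **αβ-HMM** is the case $g_{mn}=1$ for all $m\neq n$. The **optimal filter** is the case $G=Q$, $\alpha=\varepsilon$, $\beta=1$, $L=f$, $\mu_0=\pi$.

As in [1], the error event is

$$
\mathcal E_t=\{\mu_t(k)\ge\mu_t(\theta_t)\text{ for some }k\ne\theta_t\}.
$$

An expansion stated for $p$ holds for both $\liminf_t\mathbb P[\mathcal E_t]$ and $\limsup_t\mathbb P[\mathcal E_t]$. The proofs apply equally with a strict inequality in $\mathcal E_t$, so tie-breaking is immaterial.

Let $Z_t^{mn}=\log(L_n(\xi_t)/L_m(\xi_t))$ and $\psi_{mn}(s)=\mathbb E_me^{sZ^{mn}}$.

**Assumption 1 (Identifiability and regularity).** All $f_m$ and $L_m$ are positive and finite. For $m\ne n$, the variable $Z^{mn}$ has a finite second moment under $\mathbb P_m$, and $d_{mn}=-\mathbb E_mZ^{mn}>0$. Its law is nonarithmetic, that is, not concentrated on any set $c\mathbb Z$.

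**Assumption 2 (Cramér exponent).** There is $\kappa>0$ with $\max_{m\ne n}\psi_{mn}(\kappa)=1$. The pairs attaining the maximum, called *critical*, satisfy $\mathbb E_m[|Z^{mn}|e^{\kappa Z^{mn}}]<\infty$.

Assumption 2 follows from Assumption 1 when all $\psi_{mn}$ are finite everywhere, as for bounded or Gaussian log-likelihood ratios. It also follows when $L=f$. In that case $\kappa=1$, every pair is critical, and $d_{mn}=D_{\rm KL}(f_m\|f_n)$.

Both assumptions are in force throughout. We set

$$
\gamma=\kappa/\beta,\qquad \Lambda=\sum\frac{\pi_mq_{mn}}{d_{nm}},\qquad N=\lceil C_0\log(1/\alpha)\rceil,
$$

where $C_0$ is a sufficiently large constant.

## III. Dynamical Analysis Between and After Switches

The constants in our results come from a two-sided random walk. For $m\ne n$, let $(X_j)_{j\in\mathbb Z}$ have $X_0=0$ and independent increments. The increment $X_j-X_{j-1}$ has the law of $Z^{mn}$ under $\mathbb P_m$ for $j\ge1$, and under $\mathbb P_n$ for $j\le0$. Define

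$$
R_{mn}=\sum_{j\ge1}e^{\beta X_j},\qquad W_{mn}(\beta)=\sum_{j\in\mathbb Z}e^{\beta X_j},
$$

$$
K_{mn}=\frac{\mathbb E[(1+R_{mn})^\gamma-R_{mn}^\gamma]}{\kappa\,\mathbb E_m[Z^{mn}e^{\kappa Z^{mn}}]}\ \text{ for critical pairs},\qquad K_{mn}=0\ \text{ otherwise}, \tag{3}
$$

$$
b_{mn}(\beta)=\frac{\mathbb E_n[(Z^{mn})^2]}{2d_{nm}^2}-1-\frac{\mathbb E\log W_{mn}(\beta)}{\beta d_{nm}}. \tag{4}
$$

These constants are finite and do not depend on $Q$ or $G$.

### A. A Stochastic Reference System

The reference system of [1] removes the noise. Ours keeps the noise and is affine in the belief ratios. Under $\mathbb P_m$, adjoin independent observations at times $t\le0$, which the filter does not use. For $k\ne m$ put

$$
y_t(k)=\frac{\mu_t(k)}{\alpha\mu_t(m)},\qquad z_t(k)=g_{mk}\sum_{j\ge1}\exp\Big(\beta\sum_{s=t-j+1}^tZ_s^{mk}\Big).
$$

Then $z_t(k)$ has the law of $g_{mk}R_{mk}$ and satisfies

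$$
z_t(k)=(g_{mk}+z_{t-1}(k))\,e^{\beta Z_t^{mk}}. \tag{5}
$$

**Lemma 1.** Let $r=3\gamma/5$. There is a nonincreasing summable sequence $\omega_t$, independent of $\alpha$, such that for small $\alpha$, every initial belief, $t\ge N$ and $x>0$,

$$
\mathbb P_m[|y_t-z_t|>x]\le C(\alpha/x)^r+\omega_t .
$$

*Proof.* See Supplementary Material I.

### B. Learning Performance

**Lemma 2.** Let $K_m=\sum_{k\ne m}K_{mk}g_{mk}^\gamma$. As $\alpha\to0$, uniformly in $t\ge N$ and the initial belief,

$$
\big|\mathbb P_m[\mathcal E_t]-K_m\alpha^\gamma\big|\le o(\alpha^\gamma)+\omega_t.
$$

*Proof.* See Supplementary Material II.

### C. Adaptation Ability

The next lemma counts the errors caused by one switch, with an error that tends to zero.

**Lemma 3.** Let $g_{mn}>0$. Suppose the state is $m$ at times $-N+1,\dots,0$ and $n$ afterwards. Let $\underline e_u$ and $\overline e_u$ be the infimum and supremum of $\mathbb P[\mathcal E_u]$ over beliefs at time $-N$. As $\alpha\to0$, both $\sum_{u=1}^N\underline e_u$ and $\sum_{u=1}^N\overline e_u$ equal $T_{mn}+o(1)$, where

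$$
T_{mn}=\frac{1}{\beta d_{nm}}\log\frac1{\alpha g_{mn}}+b_{mn}(\beta).
$$

*Proof.* See Supplementary Material III.

The other $M-2$ states do not affect even the constant term.

## IV. From a Single Switch to a Switching Environment

We can now state the main result.

**Theorem 1.** Fix $\beta>0$, and let

$$
\alpha\to0,\qquad \varepsilon\log^2(1/\alpha)\to0. \tag{6}
$$

Then, uniformly in the initial belief, the filter (2) satisfies

$$
\boxed{\;p=\varepsilon\sum\pi_mq_{mn}\left[\frac{\log(1/(\alpha g_{mn}))}{\beta d_{nm}}+b_{mn}(\beta)\right]+\sum\pi_mK_{mn}(\alpha g_{mn})^{\kappa/\beta}+o\big(\varepsilon+\alpha^{\kappa/\beta}\big).\;} \tag{7}
$$

*Proof.* See Supplementary Material IV.

The first sum is the cost of adaptation and the second is the cost of false alarms. Condition (6) allows $\alpha$ to be any positive power of $\varepsilon$. Banded and ring transition matrices are covered.

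**Remark 1.** The Markov property is not essential. Consider a deterministic state sequence of length $T$ that spends $t_m$ steps in state $m$. Suppose it makes $\nu_{mn}$ switches from $m$ to $n$, only where $g_{mn}>0$, and has $s$ sojourns shorter than $N$. Summing Lemmas 2 and 3 over sojourns shows that the expected number of errors is

$$
\sum\nu_{mn}(T_{mn}+o(1))+\alpha^\gamma\sum_mt_mK_m+o(T\alpha^\gamma)+O((1+s)N),
$$

uniformly over such sequences. The last term covers the first $N$ steps of the initial sojourn, the short sojourns, and the first $N$ steps after each short sojourn.

## V. Gap to the Optimal Filter

In this section $L=f$, so only Assumption 1 is needed.

### A. Second-Order Bayes Error

**Theorem 2.** As $\varepsilon\to0$, the minimal error probability over all causal estimators is

$$
p^\star=\varepsilon\sum\frac{\pi_mq_{mn}}{d_{nm}}\left[\log\frac1{\varepsilon q_{mn}}+1+d_{nm}b_{mn}(1)\right]+o(\varepsilon). \tag{8}
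$$

*Proof.* The minimum is attained by maximizing the belief of the optimal filter. Apply Theorem 1 with $G=Q$, $\alpha=\varepsilon$ and $\beta=\kappa=1$. Since $\mathbb E_m[Z^{mn}e^{Z^{mn}}]=d_{nm}$, formula (3) gives $K_{mn}=1/d_{nm}$. ∎

### B. Cost of Equal Exits and Tempering

Let $D(q\|a)=q\log(q/a)-q+a$ be the divergence between Poisson laws of means $q$ and $a$. Define

$$
\Upsilon_{mn}=\frac{W_{mn}(\beta)^{1/\beta}}{W_{mn}(1)},\qquad H_{mn}=\mathbb E\Upsilon_{mn},\qquad \Gamma_{mn}=\log\mathbb E\Upsilon_{mn}-\mathbb E\log\Upsilon_{mn}.
$$

**Theorem 3.** Fix $a,\beta>0$. The αβ-HMM with $\alpha=(a\varepsilon)^\beta$ satisfies

$$
\lim_{\varepsilon\to0}\frac{p-p^\star}{\varepsilon}=\sum\frac{\pi_m}{d_{nm}}\Big[D(q_{mn}\|aH_{mn})+q_{mn}\Gamma_{mn}\Big]. \tag{9}
$$

If $\beta=1$, then $H_{mn}=1$ and $\Gamma_{mn}=0$. If $\beta\ne1$, then $0<\Gamma_{mn}<\infty$. Hence the limit is zero exactly when $\beta=1$ and $q_{mn}=a$ for all $m\ne n$.

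*Proof.* See Supplementary Material V.

In particular, $p/p^\star=1+O(1/\log(1/\varepsilon))$ for every fixed $Q$, however far it is from equal exits.

### C. Cost of Linearization

The linearized filter of [1] is $\mu_t(n)\propto\mu_{t-1}(n)^{1-\delta}f_n^\beta(\xi_t)$, where $\delta=\alpha M\in(0,1)$ and the initial belief is positive. Write $p^{\rm lin}=\limsup_t\mathbb P[\mathcal E_t]$ for this filter. Let

$$
\Phi_{mn}=-\int_0^1\frac{\log\psi_{mn}(s)}{s}\,ds,\qquad \Phi=\min_{m\ne n}\Phi_{mn}.
$$

These are the steady-state error exponents that arise in [10].

**Theorem 4.** The linearized filter satisfies

$$
\liminf_{\varepsilon\to0}\frac{\inf_{\delta,\beta}p^{\rm lin}}{\varepsilon\log(1/\varepsilon)}\ \ge\ \frac1\Phi\sum\pi_mq_{mn}\log\Big(1+\frac{d_{mn}}{d_{nm}}\Big)\ >\ \Lambda .
$$

*Proof.* See Supplementary Material VI.

For two Gaussian states with equal variance, the lower bound is $2\log2\approx1.39$ times the optimal constant $\Lambda$.

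## VI. Parameter Selection and Tuning

We again allow $L\ne f$. Put $K=\sum\pi_mK_{mn}>0$ and $\bar b=\sum\pi_mq_{mn}b_{mn}(\beta)$.

**Corollary 1.** Fix $\beta$. Among tunings satisfying (6), the error of the αβ-HMM is minimal up to $o(\varepsilon)$ if and only if

$$
\alpha\sim\Big(\frac{\varepsilon\Lambda}{\kappa K}\Big)^{\beta/\kappa}.
$$

For this choice,

$$
p=\frac{\varepsilon\Lambda}{\kappa}\Big[\log\frac{\kappa K}{\varepsilon\Lambda}+1\Big]+\varepsilon\bar b+o(\varepsilon).
$$

*Proof.* Write $\alpha^\gamma=\tau\varepsilon\Lambda/(\kappa K)$. By (7), $p$ exceeds the stated value by $(\varepsilon\Lambda/\kappa)(\tau-1-\log\tau)+o(\varepsilon(1+\tau))$. Outside any neighbourhood of $\tau=1$, the ratio $(\tau-1-\log\tau)/(1+\tau)$ has a positive lower bound. ∎

Once $\alpha$ is tuned, $\beta$ has no effect on the leading term, even under mismatch. The two parameters must nevertheless be chosen together. If $L=f$ and $\alpha$ is kept proportional to $\varepsilon$, then $\beta<1$ multiplies the leading term by $1/\beta$, and $\beta>1$ raises the error to order $\varepsilon^{1/\beta}$.

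For $L=f$ and $\beta=1$, the optimum is

$$
\alpha\sim\varepsilon\,\frac{\sum\pi_mq_{mn}/d_{nm}}{\sum\pi_m/d_{nm}}. \tag{10}
$$

The Frobenius projection in [1] averages the transition probabilities uniformly. Formula (10) gives more weight to frequent states and to pairs that are hard to distinguish.

## VII. A Worked Example

Take five Gaussian states with means $1,\dots,5$ and standard deviation $0.8$, as in [1]. Let $Q$ be the directed ring with unit rates, and let $L=f$ and $\beta=1$. Then $d_{mn}=(m-n)^2/1.28$, $\Phi_{mn}=d_{mn}/2$ and $\Lambda=1.04$. The formulas above give the following values.

| Filter | Asymptotic excess over $p^\star$ |
|---|---|
| αβ-HMM, $\alpha=117\varepsilon/290$ from (10) | $0.944\,\varepsilon$ |
| αβ-HMM, Frobenius choice $\alpha=\varepsilon/4$ | $1.046\,\varepsilon$ |
| Linearized filter, any tuning | at least $0.73\,\varepsilon\log(1/\varepsilon)$ |

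## VIII. Conclusion and Future Work

We determined the tracking errors of the tuned αβ-HMM and of the optimal filter up to $o(\varepsilon)$. Equal exits and tempering have explicit second-order costs, while linearization has a first-order cost.

The expansions hold for fixed $\beta$, so they do not cover the regime $\beta=O(\alpha)$ of [1]. They also exclude arithmetic models such as the binary symmetric channel, where we expect periodic corrections. Those models, and rates for the remainder in (7), are left open.

## Supplementary Material

For $s>0$ write $\|Y\|_s=(\mathbb E|Y|^s)^{1/\max(s,1)}$. This functional is subadditive and is multiplicative over independent factors. It satisfies $\|cY\|_s=c^{\min(s,1)}\|Y\|_s$.

Strict convexity gives $\psi_{mn}<1$ on $(0,\kappa)$. Hence

$$
\lambda_s=\max_{m\ne n}\psi_{mn}(\beta s)^{1/\max(s,1)}<1\qquad(0<s<\gamma).
$$

Summing geometric series shows that $R_{mn}$ and $W_{mn}(\beta)$ have finite moments of every order below $\gamma$. Since $W_{mn}\ge1$, the constant (4) is finite. Below, $r=3\gamma/5$.

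### I. Proof of Lemma 1

*Step 1: the first $M$ observations.* Let $Y=\sum_{t=1}^M\max_k|Z_t^{mk}|$, which is integrable. Beliefs are proportional to the weights

$$
w_0=\mu_0,\qquad w_t(k)=e^{\beta Z_t^{mk}}\sum_lw_{t-1}(l)A_{lk}.
$$

We have $|w_M|\le e^{\beta Y}$. Some state has initial belief at least $1/M$, and $G$ is irreducible, so $w_M(m)\ge c\alpha^Me^{-\beta Y}$. Thus $y_t$ is finite for $t\ge M$, and

$$
|y_M|\le C\alpha^{-M-1}e^{2\beta Y}. \tag{11}
$$

*Step 2: a one-step comparison.* For $t>M$ we have $y_t(k)=F_k(y_{t-1})e^{\beta Z_t^{mk}}$, where

$$
F_k(y)=\frac{g_{mk}+y(k)+\alpha\sum_{l\ne m}g_{lk}y(l)}{1+\alpha g_{mm}+\alpha^2\sum_{l\ne m}g_{lm}y(l)}.
$$

For small $\alpha$ and all $y\ge0$,

$$
(1-\eta)(g_{mk}+y(k))\le F_k(y)\le g_{mk}+y(k)+C\alpha(1+|y|),
$$

with $\eta=\min\{1,C\alpha+C\alpha^2|y|\}\le C'\alpha(1+|y|)^{1/2}$.

Fix $\zeta>0$. We claim that, for small $\alpha$ and all $y,z\ge0$,

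$$
|F_k(y)-g_{mk}-z(k)|\le|y(k)-z(k)|+\zeta|y-z|+C_\zeta\alpha(1+|z|)^{3/2}. \tag{12}
$$

The bound on the upward deviation follows from $|y|\le|z|+|y-z|$. The downward deviation is at most $|y(k)-z(k)|+C\eta(1+|z|)$. If $C(1+|z|)\le\zeta|y-z|$, use $\eta\le1$. Otherwise $1+|y|\le C_\zeta(1+|z|)$, and the square-root bound on $\eta$ applies. This proves (12).

*Step 3: contraction of moments.* Fix $t\ge N$. Let $\mathcal B=\{Y\le c_1t\}$, $\sigma=\min(r,1)$, and

$$
a_s=\max_k\|(y_s(k)-z_s(k))1_{\mathcal B}\|_r.
$$

For $s>M$, the observation $\xi_s$ is independent of $(\mathcal B,y_{s-1},z_{s-1})$. Also $z_s$ is stationary with a finite moment of order $3r/2<\gamma$. Therefore (5), (11) and (12) give

$$
a_s\le\lambda_r(1+M\zeta^\sigma)a_{s-1}+C\alpha^\sigma,\qquad a_M\le C(\alpha^{-M-1}e^{2\beta c_1t})^\sigma .
$$

Choose $\zeta$ so that $\lambda=\lambda_r(1+M\zeta^\sigma)<1$, and then $c_1$ so that $\lambda e^{2\beta c_1\sigma}<1$. For $C_0$ large, iteration yields $a_t\le C\alpha^\sigma$. Hence $\mathbb E[|y_t-z_t|^r1_{\mathcal B}]\le C\alpha^r$.

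Markov's inequality proves the lemma with $\omega_t=\max_m\mathbb P_m[Y>c_1t]$. This sequence is nonincreasing and summable, so also $N\omega_N\to0$. ∎

### II. Proof of Lemma 2

We use the following case of [13, Theorem 4.1]. Let $V>0$ satisfy $\mathbb EV^\gamma=1$ and $\mathbb E[V^\gamma\log^+V]<\infty$, with $\log V$ nonarithmetic. If $R\ge0$ is independent of $V$ and has the same law as $V(1+R)$, then

$$
\lim_{x\to\infty}x^\gamma\,\mathbb P[R>x]=\frac{\mathbb E[(1+R)^\gamma-R^\gamma]}{\gamma\,\mathbb E[V^\gamma\log V]}\in(0,\infty).
$$

With $V=e^{\beta Z^{mk}}$, this gives $x^\gamma\mathbb P[R_{mk}>x]\to K_{mk}$ for critical pairs. For the other pairs $\psi_{mk}(\kappa)<1$, so $\mathbb ER_{mk}^\gamma<\infty$ and the limit is zero.

Now let $k,l,m$ be distinct. The difference $Z^{mk}-Z^{ml}=Z^{lk}$ is not almost surely zero, because $d_{lk}>0$ and all densities are positive. The arithmetic–geometric mean inequality is therefore strict:

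$$
\mathbb E_me^{\kappa(Z^{mk}+Z^{ml})/2}<\tfrac12\big(\psi_{mk}(\kappa)+\psi_{ml}(\kappa)\big)\le1.
$$

Expand $z_t(k)z_t(l)$ as a double series. Its $(i,j)$ term has $\|\cdot\|_{\gamma/2}$ at most $C\lambda^{\max(i,j)}$ for some $\lambda<1$. Hence

$$
\mathbb E\min\{z_t(k),z_t(l)\}^\gamma\le\mathbb E\big[(z_t(k)z_t(l))^{\gamma/2}\big]<\infty.
$$

Two coordinates thus exceed $x$ together with probability $o(x^{-\gamma})$. By the Bonferroni inequalities, $x^\gamma\mathbb P[\max_kz_t(k)>x]\to K_m$.

Finally, $\mathcal E_t=\{\max_ky_t(k)\ge1/\alpha\}$. For fixed $\eta\in(0,1)$, Lemma 1 gives

$$
\mathbb P_m[|y_t-z_t|>\eta/\alpha]\le C_\eta\alpha^{6\gamma/5}+\omega_t.
$$

Compare $\max_kz_t(k)$ with the thresholds $(1\pm\eta)/\alpha$. Letting $\alpha\to0$ and then $\eta\to0$ proves the lemma. ∎

### III. Proof of Lemma 3

Write $g=g_{mn}$ and $d=d_{nm}$. Let $y_0,z_0$ be the vectors of Lemma 1 after the $N$ steps in state $m$. Define

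$$
S_u=\sum_{t=1}^uZ_t^{mn},\qquad W_u=\frac{z_0(n)}g+\sum_{j=0}^{u-1}e^{-\beta S_j},\qquad \Pi_{i,j}(k)=\exp\Big(\beta\sum_{t=i+1}^jZ_t^{nk}\Big).
$$

For $u\ge1$ we have $1\le W_u\uparrow W_\infty$, and $W_\infty$ has the law of $W_{mn}(\beta)$. The joint law of $z_0,\xi_1,\xi_2,\dots$ depends neither on $\alpha$ nor on the initial belief.

*Step 1: expansion over paths.* Let $\mathcal B$ be the event that

$$
|y_0-z_0|\le\alpha^{1/2},\qquad |z_0|\le\alpha^{-1/6},\qquad \max_k\max_{0\le i<j\le N}\Pi_{i,j}(k)\le\alpha^{-1/6}.
$$

Since $\mathbb E\Pi_{i,j}(k)^\gamma\le1$, Lemma 1 and Markov's inequality give $\mathbb P[\mathcal B^c]\le\omega_N+CN^2\alpha^c=o(1/N)$.

The beliefs are proportional to the weights defined by $w_0(m)=1/\alpha$, $w_0(k)=y_0(k)$ for $k\ne m$, and

$$
w_u(k)=e^{\beta Z_u^{nk}}\sum_lw_{u-1}(l)A_{lk}.
$$

Expand $w_u$, for $u\le N$, as a sum over state paths. From each starting state there are at most $(MN)^j$ paths with $j$ jumps. On $\mathcal B$, each contributes at most its starting weight times $(C\alpha)^j\alpha^{-(j+1)/6}$.

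Consequently, paths from $m$ with at least two jumps, and paths from other states with at least one jump, contribute $O(N^2\alpha^{1/2})$ in total. On each remaining path, the diagonal entries of $A$ multiply to $1-O(\alpha N)$. So, uniformly on $\mathcal B$ and in $1\le u\le N$,

$$
w_u(n)=(1+o(1))\,gW_u,\qquad w_u(m)=(1+o(1))\,\alpha^{-1}e^{-\beta S_u}+o(1).
$$

For $k\notin\{m,n\}$ we likewise have $w_u(k)\le J_u(k)+o(1)$, where

$$
J_u(k)=z_0(k)\Pi_{0,u}(k)+g_{mk}\sum_{j=0}^{u-1}\Pi_{0,j}(m)\Pi_{j,u}(k).
$$

*Step 2: removing the other states.* Put

$$
x=\beta^{-1}\log\frac1{\alpha g},\qquad \chi_u=\beta^{-1}\log W_u,\qquad V_u=S_u+\chi_u.
$$

On $\mathcal B$ we have $w_u(m)/w_u(n)=(1+o(1))e^{\beta(x-V_u)}+o(1)$. For fixed $\eta>0$ and small $\alpha$, it follows that

$$
\mathbb P[V_u\le x-\eta]-o(1/N)\le\underline e_u\le\overline e_u\le\mathbb P[V_u\le x+\eta]+\rho_u+o(1/N), \tag{13}
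$$

where

$$
\rho_u=\mathbb P\big[V_u>x,\ J_u(k)\ge g/2\text{ for some }k\notin\{m,n\}\big].
$$

Independence gives $\|J_u(k)\|_r\le Cu\lambda_r^u$. Thus $\rho_u$ has a summable bound that does not depend on $\alpha$. For each fixed $u$, $\rho_u\to0$ because $x\to\infty$. By dominated convergence, $\sum_u\rho_u\to0$.

*Step 3: a renewal expansion.* We use the key renewal theorem on the line [18, Sec. XI.9]. For a nonarithmetic walk with mean $d>0$ and a directly Riemann integrable function $\phi$, the sum $\sum_{u\ge0}\mathbb E\phi(v-S_u)$ is bounded in $v$ and tends to $d^{-1}\int\phi$ as $v\to\infty$.

Take

$$
\phi(v)=1_{\{v\ge0\}}-\frac{v^+-\mathbb E(v-S_1)^+}{d}.
$$

This equals $\mathbb E(S_1-v)^+/d$ for $v\ge0$ and $\mathbb E(v-S_1)^+/d$ for $v<0$. It is bounded and monotone on each half-line, with integral $\mathbb ES_1^2/(2d)$, so it is directly Riemann integrable. The positive parts telescope in the renewal sum, and $\mathbb E(v-S_u)^+\to0$ because $\psi_{nm}(\kappa/2)<1$.

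Hence, for $U(v)=\sum_{u\ge1}\mathbb P[S_u\le v]$, the difference $U(v)-v^+/d$ is bounded on $\mathbb R$, and

$$
U(v)-\frac vd\longrightarrow\frac{\mathbb ES_1^2}{2d^2}-1\qquad(v\to\infty). \tag{14}
$$

*Step 4: counting errors.* Let $v=x+O(1)$ and $\ell=\lfloor\sqrt x\rfloor$. We need three estimates.

- For $u\le\ell$, we have $\mathbb P[V_u>v]\le\mathbb P[S_u>v/2]+\mathbb P[\chi_\infty>v/2]=O(1/x)$.
- For $u>\ell$, we have $0\le\chi_u-\chi_\ell\le\beta^{-1}\sum_{j\ge\ell}e^{-\beta S_j}$. The last quantity exceeds $\eta$ with probability at most $C_\eta e^{-c\ell}=o(1/N)$.
- For $C_0$ large, $\sum_{u>N}\mathbb P[S_u\le v]\le e^{\kappa v/2}\sum_{u>N}\psi_{nm}(\kappa/2)^u=o(1)$.

Together they show that $\sum_{u=1}^N\mathbb P[V_u\le v]$ lies between $\mathcal T(v-\eta)-o(1)$ and $\mathcal T(v)$, where

$$
\mathcal T(v)=\ell+\sum_{u>\ell}\mathbb P[S_u+\chi_\ell\le v]=\ell+\mathbb EU(v-V_\ell).
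$$

Now $v-V_\ell\to\infty$ in probability, and

$$
\mathbb E(V_\ell-v)^+\le\frac{\operatorname{Var}S_\ell}{v/2-\ell d}+\mathbb E(\chi_\infty-v/2)^+\to0.
$$

By (14), bounded convergence and $\mathbb E\chi_\ell\to\mathbb E\chi_\infty$,

$$
\mathcal T(v)=\ell+\frac{v-\ell d-\mathbb E\chi_\infty}{d}+\frac{\mathbb ES_1^2}{2d^2}-1+o(1)=\frac vd+b_{mn}(\beta)+o(1).
$$

Sum (13) over $u\le N$. Letting $\alpha\to0$ and then $\eta\to0$ completes the proof. ∎

### IV. Proof of Theorem 1

Take $t>2N$. Let $u\in\{1,\dots,t\}$ be the number of observations received in the current sojourn. Given the state path, the observations after any time are independent of the belief at that time. Lemmas 2 and 3 therefore apply conditionally. We split $\mathbb P[\mathcal E_t]$ into three parts.

*Long current sojourn.* We have $\mathbb P[\theta_t=m,\ u>N]=\pi_m(1-O(\varepsilon N))$. Each value $u<t$ has probability at most $C\varepsilon$. By Lemma 2, this part contributes

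$$
\alpha^\gamma\sum_m\pi_mK_m+o(\alpha^\gamma)+O\Big(\varepsilon\sum_{u>N}\omega_u+\omega_t\Big).
$$

After $t\to\infty$, the last term is $o(\varepsilon)$.

*Two close switches.* If $u\le N$ and the previous sojourn is shorter than $N$, there are two switches within $2N$ steps. This has probability $O(\varepsilon^2N^2)$, which is $o(\varepsilon)$ by (6).

*One recent switch.* For each $u\le N$, the path ends with $N$ steps in $m$ followed by exactly $u$ steps in $n$ with probability $\varepsilon\pi_mq_{mn}(1-O(\varepsilon N))$. The conditional error probability lies in $[\underline e_u,\overline e_u]$. By Lemma 3, this part contributes

$$
\varepsilon\sum\pi_mq_{mn}\big(T_{mn}+o(1)+O(\varepsilon N^2)\big).
$$

Adding the three parts gives (7). ∎

### V. Proof of Theorem 3

Fix a pair and drop its subscripts. Here $\kappa=1$ and $\gamma=1/\beta$. We first show that

$$
H=\mathbb E\big[(1+R)^{1/\beta}-R^{1/\beta}\big]. \tag{15}
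$$

Since $e^{Z^{mn}}f_m=f_n$, weighting the law of $X$ by $e^{X_j}$ moves the change in its increment law from index $0$ to index $j$. Under the weighted law, $X_{\cdot+j}-X_j$ therefore has the original law of $X$. So every nonnegative functional with $F(X+c)=e^cF(X)$ satisfies

$$
\mathbb EF(X_{\cdot+j})=\mathbb EF(X)\qquad(j\in\mathbb Z).
$$

Let $B_j=(\sum_{i\ge j}e^{\beta X_i})^{1/\beta}$. Apply this identity, with shift $-j$, to the functional $(B_j-B_{j+1})e^{X_0}/\sum_ie^{X_i}$. This gives

$$
\mathbb E\frac{B_j-B_{j+1}}{W(1)}=\mathbb E\frac{(B_0-B_1)e^{X_{-j}}}{W(1)}.
$$

Summing over $j\in\mathbb Z$ proves (15). In particular, $H_{mn}$ is finite and $K_{mn}=H_{mn}/d_{nm}$.

With $\alpha^\gamma=a\varepsilon$, subtract (8) from (7). The coefficient of $\varepsilon\pi_m/d_{nm}$ is

$$
q\log(q/a)-q+aH-q\,\mathbb E\log\Upsilon=D(q\|aH)+q\Gamma,
$$

which proves (9). If $\beta=1$, then $\Upsilon=1$.

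Let $\beta\ne1$. By Jensen's inequality, it remains to show that $\Upsilon$ is not almost surely constant. Under $\mathbb P_m$, the variable $Z^{mn}$ takes both signs, since $\mathbb E_me^{Z^{mn}}=1$ and $d_{mn}>0$. Choose $B$ so that $(0,B]$ and $[-B,0)$ both have positive probability.

By stepping towards zero, the walk keeps $X_1,\dots,X_J$ in $[-B,B]$ with positive probability, for every $J$. Independently of this event, the sums

$$
\sum_{i\le0}e^{sX_i}\quad\text{and}\quad\sum_{i>J}e^{s(X_i-X_J)},\qquad s\in\{1,\beta\},
$$

are all below a fixed constant with probability at least $1/2$. On the intersection, $W(1)$ and $W(\beta)$ lie in $[cJ,CJ]$, with $c,C$ independent of $J$.

Thus, for every $J$, $\Upsilon$ is within fixed factors of $J^{1/\beta-1}$ with positive probability. It cannot be constant. ∎

### VI. Proof of Theorem 4

For a pair $m\neq n$, the quantity $x_t=\beta^{-1}\log(\mu_t(n)/\mu_t(m))$ obeys

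$$
x_t=(1-\delta)x_{t-1}+Z_t^{mn}.
$$

The variable $Z^{mn}=Z^{kn}-Z^{km}$ has a finite second moment under every $\mathbb P_k$. Hence $\mathbb E|\delta x_t|\le C$ for all large $t$, also conditionally on the state path. Below, $t$ is taken large for each $\varepsilon$.

Put $\mathcal L=\log(1/\varepsilon)$. It suffices to consider sequences $\varepsilon\to0$ and tunings for which $p^{\rm lin}=O(\varepsilon\mathcal L)$. Passing to a subsequence, assume that $\delta$ converges and that $1/(\delta\mathcal L)\to\tau\in[0,\infty]$.

*Step 1: false alarms force $\tau\ge1/\Phi$.* Take a pair with $\Phi_{mn}=\Phi$, and choose $z>0$ with $\mathbb P_m[Z^{mn}>z]>0$.

Suppose $\delta$ has a positive limit. Starting from $|\delta x|\le2C$, a fixed number of observations in state $m$ with $Z^{mn}>z$ makes $x$ positive. Then $p^{\rm lin}$ stays bounded away from zero, a contradiction. So $\delta\to0$, and in this step we may assume $\tau<\infty$.

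Let $\varphi=\log\psi_{mn}$. It satisfies

$$
\varphi(0)=\varphi(1)=0,\qquad \varphi'(0)=-d_{mn},\qquad \varphi'(1)=d_{nm},
$$

and $\varphi''$ is bounded on $[0,1]$ by Assumption 1.

Fix $\rho>1$ and $T>0$, and let $J=\lceil T/\delta\rceil=O(\mathcal L)$. Condition on the state being $m$ for the last $J$ steps, an event whose probability tends to $\pi_m$. Put $s(v)=\min(1,\rho v)$ and $s_j=s((1-\delta)^j)$. For $0\le j<J$, tilt the observation at time $t-j$ by the density $\exp(s_jZ^{mn}_{t-j}-\varphi(s_j))$.

By Chebyshev's inequality, the following limits hold in probability under the tilted law:

$$
\delta\sum_{j<J}(1-\delta)^jZ_{t-j}^{mn}\to\int_{e^{-T}}^1\varphi'(s(v))\,dv,
$$

$$
\delta\sum_{j<J}\big(s_jZ_{t-j}^{mn}-\varphi(s_j)\big)\to\int_{e^{-T}}^1\big[s(v)\varphi'(s(v))-\varphi(s(v))\big]\frac{dv}v\le\Phi+d_{nm}\log\rho .
$$

The inequality follows by extending the integral, whose integrand is nonnegative, to $(0,1)$.

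As $T\to\infty$, the first limit tends to $(1-1/\rho)d_{nm}>0$. The remaining part of $\delta x_t$ is $\delta(1-\delta)^Jx_{t-J}$, whose mean absolute value is at most $Ce^{-T}$.

So for large $T$ and small $\varepsilon$, with tilted probability at least $1/2$, we have $x_t>0$ and a tilting density of at most $\exp((\Phi+2d_{nm}\log\rho)/\delta)$. Undoing the tilt gives

$$
p^{\rm lin}\ge\varepsilon^{\tau(\Phi+2d_{nm}\log\rho)+o(1)}.
$$

Since $p^{\rm lin}=O(\varepsilon\mathcal L)$, letting $\rho\downarrow1$ yields $\tau\Phi\ge1$.

*Step 2: the delay.* Now take any pair with $q_{mn}>0$, and let $J=\lceil T\mathcal L\rceil$. With probability $\pi_m-o(1)$, the state at time $t-J$ is $m$ and the filter is correct, so $x_{t-J}<0$.

Given this, for each $1\le u\le J$, the chain stays in $m$ through time $t-u$ and is then in $n$ through time $t$ with probability $\varepsilon q_{mn}(1-o(1))$. On that event,

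$$
x_t\le\sum_{j<J}(1-\delta)^jZ_{t-j}^{mn}.
$$

The right side has variance $O(\mathcal L)$. Uniformly in $u$, its mean is

$$
\mathcal L\Big[d_{nm}\int_0^{u/\mathcal L}e^{-v/\tau}dv-d_{mn}\int_{u/\mathcal L}^Te^{-v/\tau}dv+o(1)\Big],
$$

where $e^{-v/\tau}=1$ if $\tau=\infty$.

The expression in brackets, without the $o(1)$, is strictly increasing in $u/\mathcal L$. Call its zero $v_{mn}(T)$. For fixed $\eta>0$, an error occurs with conditional probability $1-o(1)$, uniformly in $u\le(v_{mn}(T)-\eta)\mathcal L$.

As $T\to\infty$, $v_{mn}(T)\to\tau\log(1+d_{mn}/d_{nm})$. The events for different triples $(m,n,u)$ are disjoint. Summing over them gives

$$
\liminf\frac{p^{\rm lin}}{\varepsilon\mathcal L}\ge\tau\sum\pi_mq_{mn}\log\Big(1+\frac{d_{mn}}{d_{nm}}\Big).
$$

With Step 1, this proves the first inequality of the theorem.

*Step 3: strictness.* For every pair, strict convexity gives

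$$
0<-\log\psi_{mn}(s)<\min\{sd_{mn},(1-s)d_{nm}\}\qquad(0<s<1).
$$

Divide by $s$ and integrate, splitting at $s=d_{nm}/(d_{mn}+d_{nm})$. This yields

$$
0<\Phi\le\Phi_{mn}<d_{nm}\log\Big(1+\frac{d_{mn}}{d_{nm}}\Big).
$$

Hence $\Phi^{-1}\log(1+d_{mn}/d_{nm})>1/d_{nm}$. Multiplying by $\pi_mq_{mn}$ and summing proves the second inequality. ∎
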